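# Ranking Length Sets the Regret Exponent in Combinatorial Bandits beyond Plackett-Luce

Claude

*Autonomous unpublished manuscript*

## Abstract

In a combinatorial bandit with *ranking feedback*, a learner offers a subset of $n$ items and sees the user's $m$ favorites in order. Under the *Plackett-Luce* (PL) model, the worst-case regret grows as $\sqrt T$, and $m$ affects only the factor in front. We drop the PL assumption and let the utilities be independent with *arbitrary* unknown continuous distributions. We show that $m$ then determines the *exponent* of $T$. If $m=n^\mu$ with $\mu\le 2/3$, the minimax regret of unconstrained assortment optimization is $T^{1-\mu/2}$, up to factors polynomial in $m$ and $\log n$, at every horizon polynomial in $n$. For $\mu>2/3$ the exponent lies between $5/8$ and $2/3$, so even full rankings do not restore the $\sqrt T$ rate. For pure exploration we find the exact exponent for every $\mu\in(0,1]$: learning the choice probabilities of all assortments to accuracy $\varepsilon$ takes $\varepsilon^{-\max\{2,\,2/\mu-1\}}$ rounds, up to factors polynomial in $n$. The algorithm measures latent utilities against sets of pivots and corrects the measurement error to any fixed order.

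## 1 Introduction

Systems that learn from people often ask for rankings, and their designers must decide how long a ranking to request. *Combinatorial Multi-Armed Bandits with Ranking feedback* (CMABs-R) make the value of this decision measurable. A learner repeatedly offers an *assortment*, observes the first $m$ positions of a random ranking of it, and competes with the best fixed assortment.

The known answer rests on the PL model, in which one number per item determines every choice probability. Winner feedback ($m=1$) is then enough to learn the model, and a longer list supplies more samples of the same kind. Migali et al. (2026) made this precise for the top-$k$ objective, proving a worst-case rate of order $\sqrt{nT/m}$. For the *weighted objective*, where the learner earns the revenue of the chosen item, winner feedback also gives $\sqrt T$ regret (Agrawal et al., 2019; Saha and Gaillard, 2025).

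PL is the special case of independent utilities in which all distributions are shifts of one Gumbel law (Yellott, 1977). It cannot describe a polarizing item next to a safe one. We keep independence and remove every assumption on the shape of the distributions. Table 1 compares the resulting bounds.

**Table 1:** Worst-case regret, with $\mu=\ln m/\ln n$. Logarithmic factors and burn-in terms are omitted. The new bounds hold for horizons polynomial in $n$.

| Paper | Utilities | Feedback | Objective | Lower bound | Upper bound |
|---|---|---|---|---|---|
| Agrawal et al. (2019) | PL, no-choice most likely | Winner | Weighted | – | $\sqrt{nT}$ |
| Migali et al. (2026) | PL | Top-$m$ | Top-$k$, $k\le n/2$ | $\sqrt{nT/m}$ | $\sqrt{nT/m}$ |
| This work | Independent | Top-$m$, $\mu\le 2/3$ | Weighted | $m^{-1}T^{1-\mu/2}$ | $m^{3}T^{1-\mu/2}$ |
| This work | Independent | Top-$m$, $\mu\ge 2/3$ | Weighted | $n^{-2}T^{\frac{2+3\mu}{2+6\mu}}$ | $n^{5/3}T^{2/3}$ |

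> **Research Question:** Can a longer ranking **replace the parametric assumption**, and how does the best possible regret depend on its length?

**Original Contribution.**

- In Section 3, we prove a lower bound with exponent $1-\mu/2$ (Theorem 1). We also show that no ranking length gives an exponent below $5/8$.
- In Section 4, we give an algorithm that attains the exponent $1-\mu/2$ for all $\mu\le2/3$ (Theorem 2). Consequently, regret $\mathrm{poly}(n)\,T^{1-\Omega(1)}$ is achievable on all polynomial horizons if and only if $m=n^{\Omega(1)}$.
- In Section 5, we determine the sample-complexity exponent of learning the whole choice model (Theorem 3). The parametric rate $\varepsilon^{-2}$ is available exactly when $\mu\ge2/3$.

Section 2 defines the problem and Section 6 states what remains open. Appendix A discusses earlier work. Appendices B–E contain the full algorithm and the proofs.

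## 2 Setting

Write $[\![a,b]\!]=\{a,\dots,b\}$ and $[\![n]\!]=[\![1,n]\!]$. The items are $\mathcal I=[\![0,n]\!]$, where $0$ stands for no-choice. An instance $\nu$ consists of a ranking length $m\in[\![n]\!]$, known revenues $w_i\in[0,1]$ with $w_0=0$, and unknown continuous distribution functions $(F_j)_{j\in\mathcal I}$ on $\mathbb R$.

Every round has fresh independent *arrival times* $Y_j\sim F_j$. These are negated utilities, so earlier is better, and PL corresponds to exponential arrival times. For $i\in S\subseteq\mathcal I$, the probability that $i$ arrives first in $S$ is

$$P(i\mid S)=\mathbb E\Big[\prod_{j\in S\setminus\{i\}}\big(1-F_j(Y_i)\big)\Big].\tag{1}$$

In round $t$, the learner:

1. *Plays* a set $S_t\subseteq[\![n]\!]$ of any size.
2. *Observes* the ordered list $R_t$ of the first $m$ items of $S_t\cup\{0\}$, or of all of them if there are fewer. Item $0$ is listed like any other item. Arrival times are never observed.
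3. *Gains* the expected revenue $g_\nu(S_t)=\sum_{i\in S_t}w_iP(i\mid S_t\cup\{0\})$.

**Learning Problem.** We study the minimax regret over randomized policies $\pi$ and instances with the given $n$ and $m$:

$$\mathsf{Reg}^*(n,m,T)=\inf_\pi\sup_\nu\ \mathbb E_{\pi,\nu}\sum_{t=1}^T\Big(\max_S g_\nu(S)-g_\nu(S_t)\Big).$$

Throughout, $\mu=\ln m/\ln n$. We fix an arbitrary integer $K\ge2$, consider horizons $n\le T\le n^K$, and assume that $n$ is large in terms of $K$. Some limit on $T$ is necessary, because treating each assortment as an arm gives regret $\mathcal O(\sqrt{2^nT})$.

Constants $c,C>0$ and those hidden in asymptotic notation depend only on $K$. The symbols $\tilde{\mathcal O}$ and $\tilde\Omega$ hide factors $C(\ln n)^C$. A quantity is *negligible*, written $\mathrm{negl}$, if it is $\mathcal O(e^{-c\ln^2n})$. It remains negligible after multiplication by $n^C$. All estimates are uniform in $m$ and $\nu$.

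## 3 Regret Lower Bound

**Theorem 1 (Worst-Case Lower Bound).** *For every $m\in[\![n]\!]$ and $n\le T\le n^K$,*

$$\mathsf{Reg}^*(n,m,T)=\tilde\Omega\Big(\max\Big\{m^{-1}\,T^{1-\mu/2},\ n^{-2}\,T^{\frac{2+3\mu}{2+6\mu}}\Big\}\Big).$$

*Proof Sketch.* We start from an instance in which it is optimal to offer one special item together with any $D$ out of $n-1$ identical ones. We then perturb a hidden set of $D$ of the identical items by oscillations confined to a window of width about $m^{-1/2}$.

A list of length $m$ reveals the common scale of the arrival times only up to relative error $m^{-1/2}$. Faster oscillations therefore average out unless their frequencies cancel. We choose frequencies that cancel only when all $D$ hidden items are present.

The hidden set then gains about $m^{-(D+1)/2}$ in revenue. Sets much larger than $m$ cannot detect it, because their lists end before the window. Smaller sets rarely contain it. Taking $D\approx\log_nT$ gives the first bound, and a smaller amplitude and a smaller $D$ give the second. Appendix B has the proof. □

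The two exponents coincide at $\mu=2/3$. At $\mu=1$ the second equals $5/8$, which rules out regret $\mathrm{poly}(n)\sqrt T$ even with full rankings. The hard instances are close to PL: one item has a Gamma arrival time, $D$ densities are within a factor $1\pm o(1)$ of an exponential density, and all others are exponential.

## 4 The OBT Algorithm

Algorithm 1 describes OBT (Ordinal Bisection with Telescoping). Its subroutines are specified in Appendix C.

**Algorithmic Rationale.** We want to evaluate Equation (1) for exponentially many sets $S$ from one dataset. This raises three difficulties.

1. *Locating $Y_i$ without seeing it.* Under PL, comparisons with one pivot determine an item's parameter. We use a random *set* of pivots and count how many precede $i$. With about $m$ arrivals, this count has relative error about $m^{-1/2}$. The useful pivots depend on the unknown distributions and on the region being measured, so we learn a binary search tree of pivot tests. At each leaf, most values $F_j(Y_i)$ are known to relative precision about $m^{-1/2}$. The remaining items can all be offered without filling the list.

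2. *Going below this resolution.* Substituting the approximate values into Equation (1) leaves a bias of about $m^{-1/2}$. We expand the product around them and estimate the terms of degree less than $D$ by offering each item with probability about $m/n$. The bias falls to about $m^{-D/2}$.

3. *Controlling the variance.* Importance weighting alone costs a factor $n/m$ per degree. We therefore compare each item $j$ both with $i$ and with a *reference time* just before $Y_i$, defined by other pivots. The two comparisons rarely disagree, which lowers the cost to $n/m^{3/2}$ per degree. Each factor of a product uses its own disjoint pivots, so the factors are conditionally independent. This last saving is what matches Theorem 1.

> **Algorithm 1** OBT. **Input:** order $D$, batch size $L$.
>
> 1. Build a tree with BISECT.
> 2. Repeat $16nL$ times: run BLOCK$(v,i)$ for every leaf $v$ and every $i\in\mathcal I$.
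> 3. Obtain the estimates $\hat P(i\mid S)$ from EVALUATE.
> 4. In all remaining rounds, play a maximizer of $\sum_{i\in S}w_i\hat P(i\mid S\cup\{0\})$.

**Regret Upper Bound.** The next result is proved in Appendix D.

**Theorem 2 (Worst-Case Upper Bound).** *For every $m\in[\![n]\!]$ and $n\le T\le n^K$,*

$$\mathsf{Reg}^*(n,m,T)=\begin{cases}\tilde{\mathcal O}\big(m^3\,T^{1-\mu/2}\big)&\text{if }\mu\le2/3,\\ \tilde{\mathcal O}\big(n^{5/3}\,T^{2/3}\big)&\text{if }\mu\ge2/3.\end{cases}$$

*Whenever these bounds are nontrivial, OBT attains them with parameters depending only on $n,m,T$ and $K$.*

For $\mu\le2/3$, Theorems 1 and 2 differ by a factor $m^4$ and logarithms. The power of $m$ does not depend on $K$, so the exponent $1-\mu/2$ is exact. In words, each time the horizon is multiplied by $n$, the regret per round is divided by $\sqrt m$.

**Remark (Cardinality constraints).** Theorem 1 holds under any size limit $k\ge K+1$, since the optimal sets in its proof are that small. To compete with the best set of size at most $k$, a variant of OBT attains the bounds of Theorem 2 with sets of size at most $mk$ (Appendix D.4).

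## 5 Connection with Learning a Choice Model

Consider two pure-exploration tasks, each to be solved on every instance with probability at least $2/3$.

- *Identification:* output a set whose revenue is within $\varepsilon$ of the optimum.
- *Estimation:* output $\hat P$ with $\sum_{i\in S}|\hat P(i\mid S)-P(i\mid S)|\le\varepsilon$ for all $S\subseteq\mathcal I$ simultaneously.

Under PL, estimation takes $\Theta(n\log n/\varepsilon^2)$ winner observations (Chierichetti et al., 2026). Without PL, the power of $\varepsilon$ depends on the ranking length.

**Theorem 3 (Sample Complexity).** *Let $n^{1/K}\le m\le n$, $n^{-K}\le\varepsilon\le n^{-2}$, and $\zeta=\max\{2,\ 2/\mu-1\}$. Each task requires at least $n^{-3}\varepsilon^{-\zeta}$ rounds and can be solved in $\tilde{\mathcal O}(n^6\varepsilon^{-\zeta})$ rounds.*

For example, lists of length $n^{1/3}$, $n^{1/2}$ and $n^{2/3}$ give the rates $\varepsilon^{-5}$, $\varepsilon^{-3}$ and $\varepsilon^{-2}$. With full rankings, the rate $\varepsilon^{-2}$ follows simply by offering every item. The theorem shows that lists of length $n^{2/3}$ already reach it and that polynomially shorter lists do not.

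## 6 Conclusions

For arbitrary independent utilities, the ranking length sets the rate of learning. We determined the regret exponent for $m\le n^{2/3}$ and the sample-complexity exponent for every polynomial $m$.

Three questions remain open. First, the regret bounds do not match for $\mu>2/3$. Second, the upper bound does not cover a learner restricted to the same size limit $k<n$ as its benchmark. Third, although each $\hat P(i\mid S)$ is computable in polynomial time, Step 4 of OBT is an offline assortment problem that we solve by enumeration. We have not optimized the polynomial prefactors.

## A Related Works

**Online Learning from Ranking Feedback.** Saha and Gopalan (2019) studied regret under PL rankings, and Migali et al. (2026) obtained worst-case rates for top-$m$ feedback. From the latter we take the arrival-time viewpoint and the practice of offering pivots together with uniformly sampled items. Their rank-breaking estimator relies on the exponential law and does not apply here.

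**Random Utility Models.** Saha and Gopalan (2020) and Alovisetti et al. (2026) go beyond PL when utilities are shifts of one noise distribution. They seek the best item or the order of the items. For arbitrarily correlated utilities, Chierichetti et al. (2024) show that choice probabilities on sets of size $\Theta(\sqrt n)$ are necessary and sufficient to predict all others to constant error. When independent outcomes are observed numerically, $\sqrt T$ regret is known for general monotone rewards (Chen et al., 2016).

**Techniques.** Hiding a set whose proper subsets reveal nothing is a known lower-bound strategy (Simchowitz et al., 2016; Han et al., 2021; Cesa-Bianchi and Papini, 2026). Those constructions use correlated or adversarial outcomes, whereas ours must preserve independence and withstand long lists. Using a count of responses as a proxy for a latent scalar is standard in nonparametric item response theory (Ramsay, 1991). Our bias correction is in the spirit of higher-order influence functions (Robins et al., 2008), and we obtain disjoint pivots by random coloring, as in Alon et al. (1995).

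## B Analysis for the Regret Lower Bound

Fix an integer $D\ge2$, bounded in terms of $K$, and a number $\alpha$ with $n^{-C}\le\alpha\le m^{-D/2}$. Set

$$\kappa=\sqrt m\,\ln n,\qquad\omega=\kappa\ln n,\qquad\rho=\alpha^{1/D}/\ln^3n,$$

so that $\rho\omega\le1/\ln n$.

**Base instance $\nu_\emptyset$.** Item $0$ has a Gamma arrival time with shape $2$ and rate $2D$. Item $1$ is exponential with rate $D$ and has revenue $1$. Items $2,\dots,n$ are exponential with rate $1$ and have revenue $1/2$. For every $D$-subset $J\subseteq[\![2,n]\!]$, we call $S_J=\{1\}\cup J$ a *candidate*.

**Hard instances $\nu_J$.** Let $k_a=2^{a-1}$ for $a<D$ and $k_D=2^{D-1}-1$. A nonempty signed sum of distinct numbers among $k_1,\dots,k_{D-1}$ is nonzero. Its absolute value equals $k_D$ only if all of them appear with the same sign. Hence:

$$\text{for nonempty }Q\subseteq[\![D]\!],\ \text{some sum }\textstyle\sum_{a\in Q}\pm k_a\text{ vanishes if and only if }Q=[\![D]\!].\tag{2}$$

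For $J=\{j_1<\dots<j_D\}$, put

$$\psi_{j_a}(x)=\pm\rho\,e^{-\kappa^2x^2/2}\cos(k_a\omega x),$$

with the minus sign for $a=1$ only. The instance $\nu_J$ differs from $\nu_\emptyset$ in that, for $j\in J$ and $y>0$,

$$1-F_j(y)=e^{-y}\big(1+y\,\psi_j(\ln y)\big).$$

The corresponding density is $e^{-y}(1+\chi_j(y))$, where $\chi_j(y)=(y-1)\psi_j(\ln y)-\psi_j'(\ln y)$. Differentiation gives

$$|\chi_j(y)|\le C\rho\omega\,e^{-\kappa^2(\ln y)^2/4}\le1/2,\tag{3}$$

so this is a valid density. Under $\nu_\emptyset$, the variable $\ln Y_j$ has a bounded density. Therefore

$$\mathbb E_\emptyset|\chi_j(Y_j)|\le\frac{C\rho\omega}{\kappa}=\frac{C\alpha^{1/D}}{\ln^2n},\qquad\mathbb E_\emptyset\,\chi_j(Y_j)^2\le\frac{C\rho^2\omega^2}{\kappa}=\frac{C\alpha^{2/D}\sqrt m}{\ln^3n}.\tag{4}$$

Write $\chi_{J'}=\prod_{j\in J'}\chi_j(Y_j)$. When $S$ is played, the probability of a list $o$ is

$$\mathbb P_J[R=o]=\sum_{J'\subseteq J\cap S}\mathbb E_\emptyset\big[\chi_{J'}\,\mathbb I[R=o]\big].\tag{5}$$

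We first show that only the terms $J'=\emptyset$ and $J'=J$ matter.

**Lemma 4 (Proper Subsets Are Invisible).** *If $\emptyset\ne J'\subsetneq J$ and $J'\subseteq S$, then $\sum_o\big|\mathbb E_\emptyset[\chi_{J'}\mathbb I[R=o]]\big|$ is negligible.*

*Proof.* For $j=j_a$, let $\xi_j=\pm k_a\omega+\kappa Z_j$, with independent uniform signs and standard Gaussians $Z_j$. Then $\psi_j(x)=\pm\rho\,\mathbb E\,e^{\mathrm i\xi_jx}$, and so

$$\chi_j(y)=\pm\rho\,\mathbb E\big[y^{1+\mathrm i\xi_j}-(1+\mathrm i\xi_j)\,y^{\mathrm i\xi_j}\big].$$

Fix the $\xi_j$, let $\xi=\sum_{j\in J'}\xi_j$, and expand the product over $J'$. This gives at most $2^D$ terms $\prod_{j\in J'}Y_j^{d_j+\mathrm i\xi_j}$ with $d_j\in\{0,1\}$. Each coefficient has modulus at most $\Xi=\prod_{j\in J'}\rho(1+|\xi_j|)$.

The factor $Y_j^{d_j}$ turns the law of $Y_j$ into a Gamma law of shape $1+d_j$. Denote the resulting product probability measure by $\mathbb P'$, and the shapes of all items by $s_j\in\{1,2\}$.

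Fix a list $o$, and let $Q$ consist of the listed items, $J'$, and $0$. Every other played item is exponential. Integrating it out gives a factor $e^{-\theta y}$, where $\theta$ is its rate and $y$ is the arrival time of the last listed item. Setting $\xi_j=0$ outside $J'$, we obtain

$$\mathbb E'\Big[\prod_{j\in J'}Y_j^{\mathrm i\xi_j}\,\mathbb I[R=o]\Big]=\text{const}\cdot\int_{\mathcal C}\prod_{j\in Q}y_j^{s_j-1+\mathrm i\xi_j}\,e^{-\ell(y)}\,dy.$$

Here $\mathcal C\subseteq(0,\infty)^Q$ is a cone and $\ell$ is linear with positive coefficients.

Substitute $y=xz$ with $x>0$ and $\ell(z)=1$. The integral over $x$ equals $\Gamma(s+\mathrm i\xi)$, where $s=\sum_{j\in Q}s_j\le\bar s:=m+2D+2$. The modulus of the integral over $z$ is at most its value when all $\xi_j$ vanish. The display is thus bounded in modulus by $\mathbb P'[R=o]\,\gamma(\xi)$, where

$$\gamma(\xi)=\max_{1\le s\le\bar s}|\Gamma(s+\mathrm i\xi)|/\Gamma(s)\le1.$$

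Summing over $o$ bounds the quantity in the lemma by $2^D\,\mathbb E[\Xi\,\gamma(\xi)]$.

By (2), conditionally on the signs, $\xi$ is Gaussian with mean at least $\omega$ in absolute value and variance at most $D\kappa^2$. Hence $\mathbb P[|\xi|<\omega/2]\le e^{-\ln^2n/(8D)}$.

If $|\xi|\ge\omega/2$, apply Fact (d) of Appendix E with $M=\max\{\bar s,\omega\}$. At least $M$ factors have $s+l\le3M$, and each of them is at most $e^{-\omega^2/(72M^2)}$. Thus $\gamma(\xi)^2\le e^{-\omega^2/(72M)}$, which is negligible.

Finally, $\mathbb E\,\Xi^2\le C$ because $\rho\omega\le1$. Cauchy–Schwarz completes the proof. □

**Lemma 5 (Revenue Gaps).** *In $\nu_\emptyset$, all candidates are optimal and every other set has gap at least $c$. In $\nu_J$, every set other than $S_J$ has gap at least $\Delta:=c\rho^D/\kappa=\tilde\Omega(\alpha/\sqrt m)$.*

*Proof.* A set without item $1$ earns at most $1/2$. If $1\in S$, the revenue is $\frac12$ plus half the difference between the winning probabilities of items $1$ and $0$:

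$$g(S)=\frac12+\frac12\int_0^\infty D(1-2Dy)e^{-3Dy}\prod_{j\in S\setminus\{1\}}(1-F_j(y))\,dy.$$

For $\nu_\emptyset$ and $s=|S|-1$, this equals $\frac9{16}-\frac{(s-D)^2}{16(s+3D)^2}$. The first claim follows.

By (4), passing to $\nu_J$ changes every revenue by $o(1)$, so non-candidates earn at most $9/16-c$. By (5) and Lemma 4, candidates other than $S_J$ earn $9/16+\mathrm{negl}$.

For $S_J$, the term $J'=J$ adds

$$\frac{\rho^D}2\int_{\mathbb R}H(x)\,e^{-D\kappa^2x^2/2}\prod_{a=1}^D\cos(k_a\omega x)\,dx,\qquad H(x)=D(2De^x-1)\,e^{(D+1)x-4De^x}.$$

The function $H$ is Lipschitz and $H(0)>0$. Replacing $H(x)$ by $H(0)$ changes the integral by $\mathcal O(\kappa^{-2})$. Now expand the cosines into $2^D$ complex exponentials. Each gives a nonnegative Gaussian integral, and by (2) at least one has frequency zero. The integral is therefore at least $c/\kappa$. Since $\alpha\ge n^{-C}$, the negligible terms are $o(\rho^D/\kappa)$. □

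Let $T_0=(n/m^{3/2})^D/\alpha^2$. For a given policy, let $T_{\rm ex}$ be the expected number of rounds in which it plays a non-candidate under $\nu_\emptyset$.

**Lemma 6 (Indistinguishability).** *If $T\alpha^2\le n^D$ and $T_{\rm ex}\le T_0$, the total variation distance between the $T$-round histories under $\nu_\emptyset$ and $\nu_J$, averaged over $J$, is $o(1)$.*

*Proof.* Fix a played set $S$, and let $\Lambda(o)=\mathbb P_J[R=o]/\mathbb P_\emptyset[R=o]$. By (3), $\Lambda\in[2^{-D},2^D]$. The one-round divergence therefore satisfies

$$\mathrm{KL}_J(S):=D_{\rm KL}\big(\mathbb P_\emptyset[R\in\cdot]\,\big\|\,\mathbb P_J[R\in\cdot]\big)\le\mathbb E_\emptyset\frac{(\Lambda-1)^2}{\Lambda}\le2^D\,\mathbb E_\emptyset(\Lambda-1)^2.$$

By (5), $\Lambda-1$ is the sum of $\mathbb E_\emptyset[\chi_{J'}\mid R]$ over nonempty $J'\subseteq J\cap S$. These terms are bounded by $1$, so Lemma 4 makes those with $J'\ne J$ negligible in mean square. There are four cases.

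1. If $J\not\subseteq S$, then $\mathrm{KL}_J(S)$ is negligible.
2. If $S=S_J$, there are at most $(D+2)!$ lists, each of probability at least $c$. By (4), $\mathrm{KL}_J(S)\le C(\mathbb E_\emptyset|\chi_J|)^2+\mathrm{negl}=o(\alpha^2)$.
3. For every $S\supseteq J$, Jensen's inequality and (4) give $\mathrm{KL}_J(S)\le C\alpha^2m^{D/2}/\ln^{3D}n$.
4. If $|S|>m\ln^2n$, then at least $m$ items arrive before time $1/2$, except with negligible probability. On that event, $R$ is a function of the variables $\min\{Y_j,1/2\}$. By (3), their laws under the two instances differ negligibly in total variation. Thus $\mathbb E_\emptyset|\Lambda-1|$ and $\mathrm{KL}_J(S)$ are negligible.

A candidate contains a fraction $\mathcal O(n^{-D})$ of the sets $J$. A set of size at most $m\ln^2n$ contains a fraction $\mathcal O((m\ln^2n/n)^D)$. By Fact (c), the average divergence between the histories is at most

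$$o(T\alpha^2/n^D)+o(T_{\rm ex}/T_0)+T\cdot\mathrm{negl}=o(1).$$

Pinsker's and Jensen's inequalities finish the proof. □

**Proof of Theorem 1.** Suppose $T\alpha^2\le n^D$. If $T_{\rm ex}>T_0$, the regret on $\nu_\emptyset$ is at least $cT_0$. Otherwise, by Lemma 6, the expected fraction of rounds in which $S_J$ is played under $\nu_J$ averages to at most $\binom{n-1}{D}^{-1}+o(1)$. Some $\nu_J$ then has regret at least $T\Delta/2$. Hence

$$\mathsf{Reg}^*(n,m,T)=\tilde\Omega\big(\min\{T\alpha/\sqrt m,\ T_0\}\big).\tag{6}$$

For the first bound, take $D=\lfloor\log_nT\rfloor+1$, or $D=K$ if $T=n^K$, and let $\alpha=m^{-D/2}$. Then $T\le n^D$, so $T_0=n^D\alpha\ge T\alpha$. Also $T\alpha/\sqrt m\ge T^{1-\mu/2}/m$.

For the second bound, let $x=T^{1/(1+3\mu)}$, so that

$$T^{\frac{2+3\mu}{2+6\mu}}=\sqrt{Tx}=Tx^{-3\mu/2}.$$

If $x<n^2$, the first bound suffices, since $T^{1-\mu/2}/m\ge\sqrt T/n\ge\sqrt{Tx}/n^2$. Otherwise take $D=\lfloor\log_nx\rfloor$ and $\alpha=\sqrt{n^D/T}$. This choice is admissible because $(nm)^D\le x^{1+\mu}\le T$. It gives $T\alpha/\sqrt m\ge\sqrt{Tx}/n$ and $T_0=Tm^{-3D/2}\ge\sqrt{Tx}$, so (6) applies. □

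## C Details of the OBT Pseudocode

In Appendices C and D, the order $D\ge1$ is bounded in terms of $K$, and $m\ge\ln^{11}n$ unless stated otherwise. Set

$$b=\frac m{\ln^2n},\qquad h=\sqrt m,\qquad\beta=\frac{h\ln n}b,\qquad\eta=\frac h{nb},\qquad p=\frac bn.$$

Then $h=o(b)$ and $\beta=\ln^3n/\sqrt m$. To *offer* $A\subseteq\mathcal I$ means to play $A\setminus\{0\}$. Item $0$ is always present and takes at most one position in the list.

### C.1 BISECT

Each node $v$ stores bounds $l^v_j,u^v_j\in[0,1]$ for all $j\in\mathcal I$. At the root they are $0$ and $1$. Define the *unresolved items* and their *load* by

$$\mathcal U_v=\{j:u^v_j-l^v_j>\beta(u^v_j+1/n)\},\qquad M_v=\sum_{j\in\mathcal U_v}(u^v_j+1/n).$$

A node is *void* if $l^v_j>u^v_j$ for some $j$. A non-void node is a *leaf* if $M_v\le(D+1)b$, and is *internal* otherwise. For an internal node, put

$$q_v=\frac b{M_v},\qquad r_v=\frac{q_v}2\sum_{j\in\mathcal U_v}(l^v_j+u^v_j).$$

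These definitions give $\frac12h\ln n<r_v\le\min\{b,\,q_v|\mathcal U_v|\}$.

A *pivot set* for $v$ contains each item of $\mathcal U_v$ independently with probability $q_v$. Let $N_v(y)$ be the number of its items that arrive strictly before time $y$.

To split an internal node, take each $j\in\mathcal U_v$ and play $\lceil\eta^{-2}\ln^2n\rceil$ rounds, each offering $j$ with a fresh pivot set. Record:

- the frequency $\hat\pi_j^+$ of the event $N_v(Y_j)\le r_v+4h$;
- the frequency $\hat\pi_j^-$ of the event $N_v(Y_j)<r_v-4h$.

Both events can be read from the list, because $r_v+4h<m-1$. The two children inherit the bounds of $v$, with the following changes for $j\in\mathcal U_v$:

$$\text{left child: }u_j\leftarrow\min\{u_j^v,\hat\pi_j^++2\eta\},\qquad\text{right child: }l_j\leftarrow\max\{l_j^v,\hat\pi_j^--2\eta\}.$$

The routine splits every internal node it creates.

### C.2 BLOCK

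A *pivot system* is drawn as follows. Each item receives an independent uniform color in $[\![0,D]\!]$. For each internal node $z$, each item of $\mathcal U_z$ is independently marked with probability $(D+1)q_z$. Let $\mathcal P_z^a$ be the items marked for $z$ that have color $a$, and let $N_z^a$ be their count function. Each $\mathcal P_z^a$ is distributed as a pivot set for $z$, and sets of different colors are disjoint.

A time $y$ is *routed* down the tree by turning right at $z$ if $N_z^0(y)\ge r_z$, and left otherwise.

BLOCK$(v,i)$ draws a fresh pivot system. Let $B$ be the union of $\{i\}$, $\mathcal U_v$, and all sets $\mathcal P_z^a$ with $z$ an ancestor of $v$. Let $A$ contain each item outside $B$ independently with probability $p$. The block plays:

- one *main round*, offering $B\cup A$;
- for each $j\notin B$, one *side round*, offering $B\cup\{j\}$.

### C.3 EVALUATE

Fix $i\in S\subseteq\mathcal I$ and a block for $(v,i)$, and write $S'=S\setminus B$. Let $\phi=1$ if, in the main round, $Y_i$ is routed to $v$ and $i$ arrives first in $S\cap B$. Otherwise let $\phi=0$.

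In any round of the block, define the *reference time* $\tau^a$ for $a\in[\![D]\!]$ as follows. For every ancestor $z$ at which the path to $v$ turns right, take the $\lceil r_z-2h\rceil$-th arrival time in $\mathcal P_z^a\setminus S$, or $+\infty$ if there is none. Then $\tau^a$ is the largest of these times, or $-\infty$ if the path never turns right.

For $j\in S'$, define

$$\delta_j^a=\mathbb I[Y_j>Y_i]-\mathbb I[Y_j>\tau^a]\quad\text{in the main round},$$
$$\sigma_j^a=\mathbb I[Y_j>\tau^a]\quad\text{in the side round of }j.$$

With $a(j,J)=1+|\{j'\in J:j'<j\}|$, let

$$W=\phi\sum_{\substack{J\subseteq S'\cap A\\|J|<D}}p^{-|J|}\prod_{j\in J}\delta_j^{a(j,J)}\prod_{j\in S'\setminus J}\sigma_j^{a(j,J)}.\tag{7}$$

Suppose that $i$ is listed in the main round, and that in every round each reference time is either $-\infty$ or the arrival time of a listed item. This condition can be checked from the lists, and when it holds they determine $W$. Set $\hat W=W$ in that case and $\hat W=0$ otherwise.

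Call a leaf $v$ *kept* for $S$ if $\sum_{j\in S\setminus\mathcal U_v}u_j^v\le\ln^2n$. For each repetition in Step 2 of Algorithm 1, sum $\hat W$ over the kept leaves. Split these $16nL$ sums into $16n$ batches of size $L$. The estimate $\hat P(i\mid S)$ is the median of the batch means.

## D Analysis for the Regret Upper Bound

### D.1 Concentrations

For an internal node $v$, let $G_v(y)=q_v\sum_{j\in\mathcal U_v}F_j(y)$. This is the mean of $N_v(y)$. It is continuous and nondecreasing on $[-\infty,+\infty]$.

**Lemma 7 (Concentration of Pivot Counts).** *Except with negligible probability over a pivot set and the arrival times,*

$$\big|\min\{N_v(y),2b\}-\min\{G_v(y),2b\}\big|\le h\quad\text{for all }y.$$

*The same bound holds when arrivals at time $y$ are also counted.*

*Proof.* Let $y_0=-\infty$. For $x\in[\![\lceil2b\rceil]\!]$, choose $y_x$ with $G_v(y_x)=x$ if $x<q_v|\mathcal U_v|$, and let $y_x=+\infty$ otherwise.

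Each $N_v(y_x)$ is a sum of independent Bernoulli variables with mean at most $2b+1$. Since $h^2/b=\ln^2n$, Fact (a) puts all these sums within $h/2$ of their means, except with negligible probability.

Between grid points, monotonicity adds an error of at most $1$. Beyond the last grid point, $G_v\ge2b$ and $N_v\ge2b-h$. The final claim follows by taking right limits. □

We only compare $N_v$ and $G_v$ with thresholds of at most $r_v+5h<2b-h$. The truncation at $2b$ therefore plays no role below.

### D.2 Correctness

For a node $v$, let $I_v$ be the set of $y\in[-\infty,+\infty]$ that satisfy, for every ancestor $z$,

$$G_z(y)\le r_z+3h\ \text{ if the path turns left at }z,\qquad G_z(y)\ge r_z-3h\ \text{ if it turns right}.$$

This is a closed, possibly empty, interval. It is used only in the analysis.

**Lemma 8 (Correctness of the Tree).** *Except with negligible probability:*

1. *For all nodes $v$, all $y\in I_v$ and all $j$, we have $l_j^v\le F_j(y)\le u_j^v$. In particular, $I_v=\emptyset$ for void nodes.*
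2. *The depth is at most $\log_2n+\mathcal O(1)$. Hence there are $\mathcal O(n)$ nodes, and BISECT uses $\tilde{\mathcal O}(n^5)$ rounds.*

*Proof.* Let $\pi_j^\pm$ be the means of $\hat\pi_j^\pm$. By Fact (a) and a union bound, we may assume that $|\hat\pi_j^\pm-\pi_j^\pm|\le\eta$ at all nodes of depth at most $2\log_2n$. Part 2 will show that there are no deeper nodes.

*Part 1.* We use induction on the depth. Let $y$ lie in the interval of the left child of $v$. On the event of Lemma 7, $Y_j\le y$ implies $N_v(Y_j)\le r_v+4h$. Thus

$$F_j(y)\le\pi_j^++\mathrm{negl}\le\hat\pi_j^++2\eta.$$

If $y$ lies in the interval of the right child, then $Y_j>y$ implies $N_v(Y_j)\ge r_v-4h$. Thus $F_j(y)\ge\pi_j^--\mathrm{negl}\ge\hat\pi_j^--2\eta$.

*Part 2.* Consider the total width $\Phi_v=\sum_{j\in\mathcal U_v}(u_j^v-l_j^v)$. For an internal node, $\Phi_v>\beta M_v\ge1$, and

$$\eta|\mathcal U_v|\le\eta nM_v=h/q_v\le\Phi_v/\ln n.$$

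The function $G_v$ is the distribution function of the atomless measure $q_v\sum_{j\in\mathcal U_v}dF_j$. Hence, for $0\le x\le q_v|\mathcal U_v|$,

$$\sum_{j\in\mathcal U_v}\mathbb P[G_v(Y_j)\le x]=\sum_{j\in\mathcal U_v}\mathbb P[G_v(Y_j)<x]=x/q_v.$$

For larger $x$, both sums are at most $x/q_v$. Lemma 7 now gives

$$\sum_{j\in\mathcal U_v}\pi_j^+\le\frac{r_v+5h}{q_v}+\mathrm{negl},\qquad\sum_{j\in\mathcal U_v}\pi_j^-\ge\frac{r_v-5h}{q_v}-\mathrm{negl}.$$

A non-void child $v'$ has $\mathcal U_{v'}\subseteq\mathcal U_v$ and nonnegative widths. By the definition of $r_v$,

$$\Phi_{v'}\le\frac{\Phi_v}2+\frac{5h}{q_v}+4\eta|\mathcal U_v|\le\Big(\frac12+\frac9{\ln n}\Big)\Phi_v.$$

The root has total width $n+1$, so the depth is at most $\log_2n+\mathcal O(1)$. Each split costs $\tilde{\mathcal O}(n/\eta^2)=\tilde{\mathcal O}(n^4)$ rounds. □

From now on, fix a tree that satisfies Lemma 8. When $I_v\ne\emptyset$, write $y_v=\max I_v$.

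**Lemma 9 (Correctness of a Block).** *Fix $i\in S$ and a block for $(v,i)$. Except with negligible probability:*

1. *The main-round time $Y_i$ lies in the interval of the node where its routing ends.*
2. *If $\phi=1$, all reference times in all rounds of the block lie in $I_v$.*
3. *$\hat W=W$.*

*Proof.* Apply Lemma 7 to all pivot sets of the system in the main round. A left turn at $z$ gives $G_z(Y_i)\le r_z+h$, and a right turn gives $G_z(Y_i)\ge r_z-h$. This proves Part 1.

Suppose $\phi=1$. At a right turn $z$, we have $N_z^a(Y_i)\ge r_z-2h$. None of the counted items belongs to $S$, because $i$ is first in $S\cap B$. Thus $\tau^a\le Y_i$, so $\tau^a$ satisfies all left-turn constraints. At least $r_z-2h$ items of $\mathcal P_z^a$ arrive by time $\tau^a$, so $G_z(\tau^a)\ge r_z-3h$. Hence $\tau^a\in I_v$ in the main round.

For a side round, form a hybrid vector of arrival times. Use the main-round times for items in $S$ or of color $0$, and the side-round times for all others. Given the pivot system, this vector has the usual product law. It has the same $\phi$ as the main round and the same reference times as the side round. Applying the previous argument to it proves Part 2.

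For Part 3, note that $\phi=0$ gives $\hat W=W=0$. By Part 1, we may therefore assume $I_v\ne\emptyset$. In any one round, the events "$j$ is offered and $Y_j\le y_v$" are independent across $j$. Since $y_v\in I_z$ for every ancestor $z$, Lemma 8 bounds their total probability, with item $0$ included, by

$$3+M_v+\sum_z(D+1)q_zM_z+p(n+1)=\mathcal O(b\ln n)=o(m).$$

By Fact (a), fewer than $m$ of these events occur, except with negligible probability. Every offered item that arrives by $y_v$ is then listed. Parts 1 and 2 give $\hat W=W$. □

### D.3 Error for a Fixed Leaf

Let $P_v(i\mid S)$ be the probability that $i$ arrives first in $S$ and $Y_i$ is routed to $v$. Put

$$\lambda=\beta(\ln^2n+2)=\tilde{\mathcal O}(m^{-1/2}),$$

and note that $\lambda\le1$. For a kept leaf, Lemma 8 and the definition of $\mathcal U_v$ give

$$\sum_{j\in S\setminus\mathcal U_v}\mathbb P[Y_j\in I_v]\le\sum_{j\in S\setminus\mathcal U_v}(u_j^v-l_j^v)\le\lambda.\tag{8}$$

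**Lemma 10 (Bias and Variance).** *For every kept leaf $v$ and every $i\in S$,*

$$|\mathbb E\hat W-P_v(i\mid S)|\le\lambda^D\,\mathbb E\phi+\mathrm{negl},\qquad\mathbb E\hat W^2\le C\max\{1,\lambda/p\}^{D-1}\,\mathbb E\phi+\mathrm{negl}.$$

*Proof.* Since $|W|\le n^C$, Lemma 9 lets us work with $W$.

Let $\mathcal F$ be generated by the pivot system and the main-round times of the items of $B$ that belong to $S$ or have color $0$. Then $Y_i$ and $\phi$ are $\mathcal F$-measurable. Given $\mathcal F$, the following are mutually independent:

- the main-round times $Y_j$, for $j\in S'$;
- the main-round reference times $\tau^1,\dots,\tau^D$;
- the set $A$;
- the individual side rounds.

Indeed, the reference times depend on disjoint sets of items, all outside $S$ and of nonzero color.

Write $x_j=1-F_j(Y_i)$ and $s_j^a=\mathbb E[\sigma_j^a\mid\mathcal F]$. Given $\mathcal F$, the pair $(Y_j,\tau^a)$ has the same law in the main and side rounds. Therefore $\mathbb E[\delta_j^a\mid\mathcal F]=x_j-s_j^a$. Distinct elements of $J$ have distinct indices $a(j,J)$, so

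$$\mathbb E[W\mid\mathcal F]=\phi\sum_{d<D}E_d,\qquad E_d=\sum_{|J|=d}\ \prod_{j\in J}\big(x_j-s_j^{a(j,J)}\big)\prod_{j\notin J}s_j^{a(j,J)}.$$

Here and below, item indices range over $S'$. Routing to $v$ depends only on items of $B$, so the target is $P_v(i\mid S)=\mathbb E[\phi\prod_jx_j]$.

*Telescoping.* With $\max\emptyset=-1$, define

$$\mathcal R_d=\sum_{|J|=d}\ \prod_{j\in J}\big(x_j-s_j^{a(j,J)}\big)\prod_{j\notin J,\ j<\max J}s_j^{a(j,J)}\prod_{j>\max J}x_j.$$

Then $\mathcal R_0=\prod_jx_j$. For $d<D$ and $e=\max J$, substitute

$$\prod_{j>e}x_j=\prod_{j>e}s_j^{d+1}+\sum_{e'>e}\Big(\prod_{e<j<e'}s_j^{d+1}\Big)\big(x_{e'}-s_{e'}^{d+1}\big)\prod_{j>e'}x_j.$$

This gives $\mathcal R_d=E_d+\mathcal R_{d+1}$. Consequently, $P_v(i\mid S)-\mathbb EW=\mathbb E[\phi\mathcal R_D]$.

*Bias.* All $x_j$ and $s_j^a$ lie in $[0,1]$, so conditional independence gives

$$|\mathcal R_D|\le\mathbb E\Big[\sum_{|J|=D}\prod_{j\in J}\big|\delta_j^{a(j,J)}\big|\ \Big|\ \mathcal F\Big].$$

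Let $X_j=\mathbb I[Y_j\in I_v]$ in the main round. On the event of Lemma 9 with $\phi=1$, both $Y_i$ and $\tau^a$ lie in $I_v$. Hence $|\delta_j^a|\le X_j$. By (8),

$$\mathbb E[\phi|\mathcal R_D|]\le\mathbb E\Big[\phi\sum_{|J|=D}\prod_{j\in J}X_j\Big]+\mathrm{negl}\le\lambda^D\,\mathbb E\phi+\mathrm{negl}.$$

*Variance.* On the event of Lemma 9, $|W|\le\phi\sum_{d<D}p^{-d}Z_d$, where

$$Z_d=\sum_{|J|=d}\prod_{j\in J}X_j\,\mathbb I[j\in A].$$

Expand $Z_d^2$ and group the pairs of sets by their union. A union of size $e$ arises from at most $4^e$ pairs. By (8) and $p\lambda\le1$,

$$\mathbb E[Z_d^2\mid\mathcal F]\le\sum_{e=d}^{2d}4^e(p\lambda)^e\le C(p\lambda)^d.$$

Thus $\mathbb EW^2\le C\sum_{d<D}(\lambda/p)^d\,\mathbb E\phi+\mathrm{negl}$. □

### D.4 From Leaf Bounds to Regret

Let $V=\max\{1,n/m^{3/2}\}^{D-1}$.

**Lemma 11 (Uniform Estimation Error).** *Except with negligible probability, Steps 1 and 2 of OBT use $\tilde{\mathcal O}(n^5+n^4L)$ rounds, and every $S\subseteq\mathcal I$ satisfies*

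$$\sum_{i\in S}|\hat P(i\mid S)-P(i\mid S)|=\tilde{\mathcal O}\big(m^{-D/2}+\sqrt{nV/L}\big).$$

*Proof.* Each repetition runs $\mathcal O(n^2)$ blocks of $\mathcal O(n)$ rounds. Together with Lemma 8, this gives the round count. Now fix $S$.

*Omitted nodes contribute negligibly.* By Lemmas 8 and 9, routing ends at a void node with negligible probability. For a leaf that is not kept,

$$\sum_{j\in S\setminus\mathcal U_v}l_j^v\ge(1-\beta)\ln^2n-2\beta.$$

On $I_v$, the product in (1) is then at most $\exp(1-\sum_{j\in S\setminus\mathcal U_v}l_j^v)$, which is negligible. Hence

$$P(i\mid S)=\sum_{v\text{ kept}}P_v(i\mid S)+\mathrm{negl}.$$

*The total weight is small.* Write $\phi_{v,i}$ for $\phi$ in block $(v,i)$, and let $f_i=\sum_{v\text{ kept}}\mathbb E\phi_{v,i}$. Evaluate all $\phi_{v,i}$ on one common pivot system and one vector of arrival times.

By Fact (a), for every kept leaf with $I_v\ne\emptyset$, at most $2\ln^2n$ items of $S\setminus\mathcal U_v$ arrive by $y_v$, except with negligible probability. On the event of Lemma 9, $\phi_{v,i}=1$ implies that $Y_i\le y_v$ and that no item of $S\cap\mathcal U_v$ precedes $i$. So $i$ is among the first $2\ln^2n+1$ arrivals in $S$. Each $Y_i$ is routed to at most one leaf. Therefore $\sum_{i\in S}f_i\le3\ln^2n$.

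*Aggregation.* Consider the sum over kept leaves in one repetition. Its blocks are independent, and $\lambda/p=\tilde{\mathcal O}(n/m^{3/2})$. By Lemma 10, its bias is at most $\lambda^Df_i+\mathrm{negl}$ and its variance is at most $\tilde{\mathcal O}(V)f_i+\mathrm{negl}$.

Fact (b) fails with probability at most $e^{-2n}$ for each of the at most $(n+1)2^{n+1}$ pairs $(i,S)$. Take a union bound, sum over $i\in S$, and apply Cauchy–Schwarz. □

**Proof of Theorem 2.** The regret is at most the number of exploration rounds, plus $2T$ times the error in Lemma 11, plus a negligible term.

Let $\mu\le2/3$. The claimed bound equals $\tilde{\mathcal O}(Tm^{3-(\log_nT)/2})$. If $T<n^6$ or $m<\ln^{11}n$, it follows from the trivial bound $T$. Otherwise, take

$$D=\lfloor\log_nT\rfloor-5,\qquad L=\lceil nVm^D\rceil.$$

The estimation error is $\tilde{\mathcal O}(m^{-D/2})$. Since $V\le(n/m^{3/2})^D$, exploration lasts $\tilde{\mathcal O}(n^{D+5}m^{-D/2})=\tilde{\mathcal O}(Tm^{-D/2})$ rounds. Finally, $D\ge\log_nT-6$ gives $Tm^{-D/2}\le m^3T^{1-\mu/2}$.

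Let $\mu\ge2/3$, so that $V=1$. Put $\varepsilon=(n^5/T)^{1/3}$. The claim is trivial if $\varepsilon>1$. Otherwise take $D=K$ and $L=\lceil n/\varepsilon^2\rceil$. Then $m^{-D/2}\le T^{-1/3}\le\varepsilon$, and the regret is $\tilde{\mathcal O}(n^5/\varepsilon^2+T\varepsilon)=\tilde{\mathcal O}(n^{5/3}T^{2/3})$. □

**Smaller assortments.** To compete with sets of size at most $k$, replace $1/n$ by $1/k$ in $\mathcal U_v$ and $M_v$, set $\eta=h/(kb)$, and evaluate only sets with $|S|\le k+1$. The inequalities $\eta|\mathcal U_v|\le h/q_v$ and $|S|/k\le2$ hold, so the proofs are unchanged. Now $|\mathcal U_v|\le kM_v$, and every offered set has expected size $\mathcal O(kb\ln n)=o(mk)$. By Fact (a), its size exceeds $mk$ with negligible probability, and in that case the policy can stop exploring.

### D.5 Adaptation to Pure Exploration

**Proof of Theorem 3.** Let $x=2\log_m(1/\varepsilon)$, so that $4\le x\le2K^2$. Then

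$$\max\{1,n/m^{3/2}\}^x=\varepsilon^{-(\zeta-2)}.$$

Estimation to accuracy $\varepsilon$ yields identification to accuracy $2\varepsilon$. It therefore suffices to achieve estimation to accuracy $\varepsilon/2$ and to prove the lower bound for identification to accuracy $2\varepsilon$.

*Upper bound.* Take $D=\lfloor x\rfloor+2$. Then $m^{-D/2}\le\varepsilon/\sqrt m$, so the first term in Lemma 11 is $o(\varepsilon)$. Also $V\le n\,\varepsilon^{-(\zeta-2)}$. A batch size $L=\tilde{\mathcal O}(nV/\varepsilon^2)$ makes the total error at most $\varepsilon/2$. The procedure uses $\tilde{\mathcal O}(n^6\varepsilon^{-\zeta})$ rounds, and we stop it on the negligible event that it exceeds this budget.

*Lower bound.* Use Appendix B with $\alpha=\varepsilon m$. Take $D=\lfloor x\rfloor-2$ if $\mu\le2/3$, and $D=2$ otherwise. In both cases $2\le D\le x-2$, so $\alpha\le m^{-D/2}$.

The gap is $\Delta=\tilde\Omega(\varepsilon\sqrt m)>2\varepsilon$, so a successful learner must output $S_J$ on $\nu_J$. If it uses at most $T_0$ rounds, both conditions of Lemma 6 hold, and its average success probability is $o(1)$. It remains to bound $T_0$. If $\mu\le2/3$,

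$$T_0\ge\frac{(n/m^{3/2})^{x-3}}{\varepsilon^2m^2}\ge n^{-3}\varepsilon^{-\zeta}.$$

If $\mu>2/3$, then $T_0=n^2m^{-5}\varepsilon^{-2}\ge n^{-3}\varepsilon^{-\zeta}$. □

## E Auxiliary Results

The proofs use the following standard facts.

**(a) Bernstein's inequality.** If $X$ is a sum of independent Bernoulli variables and $\mathbb EX\le M$, then for every $s>0$,

$$\mathbb P[|X-\mathbb EX|\ge s]\le2\exp\Big(-\frac{s^2}{2M+2s/3}\Big).$$

**(b) Median of means.** Take $Q$ batches of $L$ i.i.d. variables with variance $\sigma^2$. The median of the batch means is within $2\sigma/\sqrt L$ of the expectation with probability at least $1-e^{-Q/8}$. This follows from Chebyshev's and Hoeffding's inequalities.

**(c) Change of measure** (Lattimore and Szepesvári, 2020, Chapters 14–15). For a fixed policy, the KL divergence between the histories under two instances equals the expected sum, under the first instance, of the one-round divergences at the played actions. Total variation distance is at most $\sqrt{D_{\rm KL}/2}$.

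**(d) Gamma function** (NIST Digital Library of Mathematical Functions, Equation 5.8.3). For $s>0$ and $\xi\in\mathbb R$,

$$\frac{|\Gamma(s+\mathrm i\xi)|^2}{\Gamma(s)^2}=\prod_{l=0}^\infty\Big(1+\frac{\xi^2}{(s+l)^2}\Big)^{-1}.$$
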